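# The Approximability of Requirement Cut on Series-Parallel Graphs

Claude

*Autonomous unpublished manuscript*

#### Abstract

In the requirement cut problem we are given an edge-weighted graph and $g$ groups of vertices with integer requirements. We seek a cheapest edge set whose deletion leaves each group in at least its required number of components. On trees the problem has a tight $\Theta(\log g)$ approximation ratio. We give a deterministic $O(\log g\cdot\log\log g)$ approximation algorithm for series-parallel graphs, that is, graphs of treewidth at most two. We then show that this ratio is best possible on these graphs, up to a constant factor, unless NP has randomized quasi-polynomial-time algorithms. For sparsest Steiner cut with $g$ unit-demand sets on the same graphs we obtain the ratio $O(\log\log g)$, which is best possible under the same assumption.

Keywords: Graph Partitioning, Approximation Algorithms, Hardness of Approximation.

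## 1 Introduction

An instance of requirement cut [12] consists of an $n$-vertex undirected graph $G=(V,E)$, costs $c:E\to\mathbb R_+$, groups $X_1,\dots,X_g\subseteq V$ and integers $r_i\le |X_i|$. A set $F\subseteq E$ is feasible if each $X_i$ meets at least $r_i$ components of $G\setminus F$, and we want a feasible set of least cost. The case where every $r_i$ equals two is Steiner multicut [10].

Gupta, Nagarajan and Ravi [6] obtained the ratio $O(\log g)$ on trees. This removed the dependence on the requirements from the bound of [12], and it matches the hardness that already holds for requirements equal to two. By embedding into trees they obtained $O(\log k\cdot\log g)$ on general graphs, where $k=|\bigcup_i X_i|$. We ask whether large requirements still come at no price once the graph is allowed to have treewidth two. We show that they do not, and we determine the price.

For series-parallel graphs we give an $O(\log g\cdot\log\log g)$ approximation algorithm (Section 3). We prove a matching lower bound, assuming that NP has no randomized quasi-polynomial-time algorithms (Section 4). The weaker assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$ already rules out $O(\log g)$. To confirm that the requirements cause the extra factor, we check in Section 5 that $O(\log g)$ is attainable on these graphs when all requirements are two.

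The main subroutine solves *sparsest Steiner cut* [10] with unit demands. A set $S\subseteq V$ *splits* $X$ if $X$ meets both $S$ and its complement. Given at most $g$ sets, let $f(S)$ be the number that $S$ splits. The goal is to minimize the ratio $c(\delta S)/f(S)$. On series-parallel graphs we approximate this within $O(\log\log g)$ (Section 2). Our lower bound implies that no constant factor is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In contrast, sparsest cut with demands on pairs has a 2-approximation on every class of bounded treewidth [8].

The closest earlier work is by Mallek and Simonov [11], who look for graph classes with a single-logarithmic ratio. They obtain $O(D\log g)$ for series-parallel graphs of composition depth $D$. For unbounded depth, the best published bounds we know are $O(\log k\cdot\log g)$ and $\Omega(\log g)$. Since the groups may be assumed distinct, $\log\log g\le\log k$, so our upper bound is never worse than the former. Tree embeddings alone cannot give it, because they lose $\Omega(\log n)$ on series-parallel graphs [7].

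Our algorithm samples a cut top-down from a linear program, as in [2, 8]. We analyze the sample by a second moment argument like that of Garg, Konjevod and Ravi [5] for group Steiner tree. The new point is that only $O(\log\log g)$ scales of the LP solution need this argument. The remaining scales are served by a fixed polynomial-size family of cuts. The hardness proof uses the recursive graph from the sparsest cut reduction of [8], and the critical branching idea from the group Steiner reduction of Halperin and Krauthgamer [9]. It adds a penalty which makes success at one level of the graph reduce what can be gained at later levels.

### 1.1 Series-parallel decompositions

Logarithms are to base two. Every series-parallel graph with at least two vertices is a spanning subgraph of a 2-tree. For each of its edges $st$, a 2-tree is a two-terminal series-parallel network with poles $s,t$ [4].

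For sparsest Steiner cut and Steiner multicut we may assume that $G$ is a 2-tree with positive costs. Indeed, an optimum of zero is detected by deleting the edges of cost zero. Otherwise, give these edges and all added edges the smallest positive cost divided by the total number of edges. This at most doubles the optimum.

A two-terminal network is described by a binary tree whose leaves are its edges. Node $v$ represents a subgraph $G_v$ with poles $s_v,t_v$. The other vertices of $G_v$ form its *interior* $V_v$, and every edge incident to $V_v$ lies in $G_v$. The children of a parallel node have the same poles as their parent. A series node $a$ has a child $a^-$ from $s_a$ to a middle vertex, and a child $a^+$ from that vertex to $t_a$. We write $b\preceq v$ if $b$ is $v$ or a descendant of $v$, and $b\prec v$ if also $b\ne v$.

A *selection from $v$* is a set of nodes built by starting with $v$, and taking both children of each chosen parallel node and exactly one child of each chosen series node. A child $b$ of a series node $a$ *decides* the vertices of $V_a\setminus V_b$. It puts them on the *$s$-side* if $b=a^+$, and on the *$t$-side* if $b=a^-$. In a selection from $v$, each vertex of $V_v$ is decided by exactly one selected node $b\prec v$. We put $s_v$ on the $s$-side and $t_v$ on the $t$-side. The selected leaves are then exactly the edges of $G_v$ between the two sides, and their total cost is the *cost* of the selection.

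A *bond* is a cut both of whose sides are connected.

**Claim 1** *If a bond separates the poles of $v$, then its restriction to $G_v$ is given by a selection from $v$.*

**Proof:** At each selected series node, choose the unique child whose poles are separated. The other child has both poles on one side of the bond. The opposite side is connected and contains a pole of the parent, so it cannot meet the interior of that other child. ∎

In a connected graph, every cut $\delta S$ is a disjoint union of bonds, and every set split by $S$ is split by one of these bonds. Hence some optimal sparsest Steiner cut $\delta S^*$ is a bond.

### 1.2 Linear programming relaxation

Guess an edge $st\in\delta S^*$ and the value $q=f(S^*)\ge1$. Decompose $G$ with poles $s,t$. Then attach a pendant edge of positive cost in series at each pole, so that all original vertices are interior. By Claim 1, $\delta S^*$ is given by a selection from the root. Removing the two new vertices from a set never increases its ratio.

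Let $X$ be an input set with $|X|\ge2$, and let $a$ be the lowest node with $X\subseteq V_a$. We define the *anchors* of $X$ and their *signs*.

- If $a$ is parallel, the only anchor is $a$, and it has both signs $+$ and $-$.
- If $a$ is series, the anchors are $a^-$, with sign $+$, and $a^+$, with sign $-$.

For an anchor $u$ with sign $\ell$, let $W(X,u,\ell)$ be the set of nodes $b^\ell$ that decide a vertex of $X$, where $b\preceq u$ ranges over series nodes. A selection from the root splits $X$ if and only if it contains an anchor $u$ of $X$ and meets $W(X,u,\ell)$ for each sign $\ell$ of $u$. In the series case this holds because the anchor itself puts a vertex of $X$ on the opposite side.

The following program $\mathcal{LP}$, in nonnegative variables, therefore has value at most $c(\delta S^*)$.

$$
\begin{array}{lll}
\min & \sum_{e}c_e\,y_e\\
\text{s.t.} & y_b=y_a & \text{for each child } b \text{ of a parallel node } a\\
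& y_{a^-}+y_{a^+}=y_a & \text{for each series node } a\\
& \sum_{b\in W(X,u,\ell)}\phi^{X,u,\ell}_b=z_{X,u} & \text{for all } X,u,\ell\\
& \sum_{b\in W(X,u,\ell),\ b\preceq v}\phi^{X,u,\ell}_b\le y_v & \text{for all } X,u,\ell \text{ and } v\preceq u\\
& y_{\rm root}=1,\qquad \sum_{X,u}z_{X,u}\ge q
\end{array}
$$

We view $\phi^{X,u,\ell}$ as a flow of value $z_{X,u}$ from $u$ down to $W(X,u,\ell)$, with node capacities $y$. Fix an optimal solution and let $C$ be its cost.

## 2 Sparsest Steiner cut

The algorithm compares two kinds of cuts: a selection sampled from the LP solution, and sets called boxes that do not depend on that solution.

**The random selection.** Build a selection $\Sigma$ from the root by choosing child $b$ of a series node $a$ with probability $y_b/y_a$, independently at different nodes. Then $\Pr[v\in\Sigma]=y_v$, and the expected cost is $C$.

The constraints on $y$ give heights $p(x)\in[0,1]$ for the vertices such that the interval $I_v=[p(s_v),p(t_v)]$ has length $y_v$. Every $x\in V_v$ has $p(x)\in I_v$, and induction on the tree gives
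$$\Pr[v\in\Sigma\text{ and }x\text{ is on the $s$-side}]=p(t_v)-p(x).\tag{1}$$

**Claim 2** *Each anchor $u$ of $X$ has a sign $\ell$ with*
$$\Pr[\Sigma\text{ meets }W(X,u,\ell)]\le2\Pr[u\in\Sigma\text{ and }\Sigma\text{ splits }X].$$

**Proof:** If $u$ has one sign, the two events coincide. Otherwise condition on $u\in\Sigma$, and take $x',x''\in X$ in the interiors of the two children of $u$. Their sides are independent. Choose $\ell$ to correspond to a side on which $x'$ lies with probability at most $1/2$. The probability that all of $X$ lies on this side is at most the probability that $x''$ does and $x'$ does not. This in turn is at most the probability that $X$ is split. If $\Sigma$ meets $W(X,u,\ell)$, then $X$ is split or lies wholly on this side. ∎

**Boxes.** Let $\lambda_v$ be the least cost of a selection from $v$. Set $\rho_{\rm root}=1$. For a child $b$ of $a$, set $\rho_b=\rho_a$ if $a$ is parallel, and $\rho_b=\rho_a\lambda_b/\lambda_a$ if $a$ is series. So $\rho$ never decreases down the tree. The *width* $w_v=\lambda_v/\rho_v$ is additive at parallel nodes, and is the same for a series node and its children. It follows that the *area* $\nu_v=y_vw_v$ of every internal node is the sum of the areas of its children. Note that $y_v\lambda_v=\nu_v\rho_v$.

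The *rank* of $v$ is $\lfloor\log\rho_v\rfloor$. A *jump* is a node $j$ whose rank exceeds that of its parent $\mathrm{par}(j)$. The parent of a jump is a series node, and the sibling of a jump has smaller $\lambda$ and is not a jump.

**Claim 3** *For any node $v$, and any $y\ge0$ that satisfies the first two constraints of $\mathcal{LP}$ on the subtree of $v$,*
$$\sum_{\text{jumps }j\prec v}y_j\lambda_j\le4\sum_{\text{leaves }e\preceq v}c_ey_e .$$

**Proof:** By additivity of area, the left side equals $\sum_e\nu_e\sum_j\rho_j$, where $j$ ranges over jumps with $e\preceq j\prec v$. These jumps have distinct ranks, so the inner sum is at most $4\rho_e$. Finally, $\nu_e\rho_e=c_ey_e$. ∎

A selection from $v$ is *flat* if it contains no jump other than possibly $v$. The widths of its leaves sum to $w_v$, so it costs at most $2\rho_vw_v=2\lambda_v$. The *highest* flat selection chooses $a^+$ whenever this is not a jump, and the *lowest* chooses $a^-$ whenever this is not a jump. The $s$-side of any flat selection contains that of the lowest and is contained in that of the highest. We define two types of *boxes*.

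- For a node $v$, let $J_v\subseteq V_v$ be the $s$-side of the highest flat selection from $v$ minus the $s$-side of the lowest. Then $c(\delta J_v)\le4\lambda_v$, and all flat selections from $v$ agree outside $J_v$.
- For a series node $a$, regard selections from its children as selections from $a$. Let $A_a\subseteq V_a$ be the $s$-side of the highest flat selection from $a^+$ minus the $s$-side of the lowest flat selection from $a^-$. Then $c(\delta A_a)\le2\lambda_{a^-}+2\lambda_{a^+}$, and all flat selections from either child agree outside $A_a$.

In particular $c(\delta A_{\mathrm{par}(j)})\le4\lambda_j$ for every jump $j$.

**Claim 4** *Let $b\prec v$ decide $x$. Either some flat selection from $v$ puts $x$ on the same side as $b$ does, or there is a jump $j$ with $b\preceq j\prec v$ and $x\in A_{\mathrm{par}(j)}$.*

**Proof:** Suppose there is no such jump. Start with any flat selection from $b$ and move up to $v$. When we move from $a'$ to its parent $a$, we hold a flat selection from $a'$ whose extensions to $a$ put $x$ on the desired side. If $a'$ is not a jump, it has a flat extension to $a$. If $a'$ is a jump, then $x\notin A_a$. So any flat selection from the sibling of $a'$ also puts $x$ on the desired side, and it extends to a flat selection from $a$. ∎

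The algorithm appears in Figure 1. For Step 3, observe that after fixing any of the random choices we can compute, bottom-up, the expected cost and the probability that a set lies wholly on a given side. So we can find a selection for which $\mathrm{cost}\cdot \mathrm E[f(\Sigma)]-C\cdot f$ is at most its mean, which is zero.

> **Input:** A 2-tree with positive costs and at most $g$ vertex sets.
>
> For each edge $st$ and each $q\in\{1,\dots,g\}$ for which $\mathcal{LP}$ is feasible:
>
> 1. Solve $\mathcal{LP}$.
> 2. Record all boxes $J_v$ and $A_a$.
> 3. If $\mathrm E[f(\Sigma)]>0$, use conditional expectations to find a selection of ratio at most $C/\mathrm E[f(\Sigma)]$, and record its $s$-side.
>
> **Output:** A recorded set of least ratio, with the pendant vertices removed.

Figure 1: Algorithm for sparsest Steiner cut.

**Scales of the LP solution.** Put $L=\lceil\log(2+\log g)\rceil$, and ignore nodes with $y_v=0$. The root is a *milestone* of index 0. Going down the tree, let $a$ be the nearest milestone strictly above $v$, and let $i$ be its index. If $y_v\le y_a/4$, then $v$ is a milestone of index $i+1$, and we say it *follows* $a$. It is *high* if $I_v$ lies in the upper half of $I_a$, and *low* if $I_v$ lies in the lower half.

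A node $v$ is *late* if there are milestones $a_0,a_1,\dots,a_L=v$, each following the previous one, such that:

- the index of $a_0$ is between $1$ and $2^L$;
- $a_0$ and $v$ have the same rank;
- $a_1,\dots,a_L$ are all high or all low.

**Claim 5** $\sum_{v\text{ late}}y_v\lambda_v\le4C$.

**Proof:** Represent each node $v$ by a rectangle, the product of $I_v$ and an interval of length $w_v$, so that the rectangles of the children tile that of the parent. The milestones following $a$ form an antichain, so their rectangles have disjoint interiors. Hence the high ones have total area at most $\nu_a/2$, and so do the low ones.

The late nodes belonging to a given $a_0$ thus have total area at most $2\cdot2^{-L}\nu_{a_0}$, and each has $\rho_v\le2\rho_{a_0}$. The milestones $a_0$ of a given index form an antichain, so for them $\sum\nu_{a_0}\rho_{a_0}\le\sum_e\nu_e\rho_e=C$. Summing over $2^L$ indices proves the claim. ∎

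For the analysis, each jump $j$ *owns* a copy of $J_j$ and a copy of $A_{\mathrm{par}(j)}$, both of weight $y_j$. Each late node $v$ owns a copy of $J_v$ of weight $y_v$. By Claims 3 and 5,
$$\sum_{\text{owned boxes }B}\mathrm{weight}(B)\,c(\delta B)\le8\cdot4C+4\cdot4C=48C.\tag{2}$$

**Lemma 6** *Let $u$ be an anchor of $X$ with $y_u\ge1/(4g)$. Let $\beta_{X,u}$ be the total weight of boxes that split $X$ and are owned by nodes strictly below $u$. Then*
$$z_{X,u}\le32(L+2)\Pr[u\in\Sigma\text{ and }\Sigma\text{ splits }X]+\tfrac43\,\beta_{X,u}.$$

**Proof:** Take the sign from Claim 2. All definitions are symmetric under exchanging $s$ and $t$, so assume it is $+$. Write $W=W(X,u,+)$, and let $\phi$ be the corresponding flow.

Call $v\prec u$ *good* if $v\in W$, or if some $x\in X\cap V_v$ has $p(t_v)-p(x)\ge y_v/4$. By (1), given that a good node $v$ is selected, $\Sigma$ meets $W$ at or below $v$ with probability at least $1/4$.

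Follow each flow path of $\phi$. Stop at the first node strictly below $u$ that is good, or is a jump, or is the $(L+1)$-st milestone strictly below $u$. The stopping nodes form an antichain. If $\psi_v$ is the flow through stopping node $v$, then $\psi_v\le y_v$ and $\sum_v\psi_v=z_{X,u}$. The next two claims together prove the lemma.

**Claim 7** *If $\Psi$ is the total flow through good stopping nodes, then $\Pr[u\in\Sigma\text{ and }\Sigma\text{ splits }X]\ge\Psi/(32(L+2))$.*

**Proof:** Let $Z=\sum_v(\psi_v/y_v)\mathbf 1[v\in\Sigma]$, summed over good stopping nodes, so $\mathrm E[Z]=\Psi$. If $a$ is the lowest common ancestor of $v$ and $v'$, then $\Pr[v,v'\in\Sigma]\le y_vy_{v'}/y_a$. This includes the case $v=v'$.

Let $\hat a$ be the last node on the path from $u$ to $a$ that is a milestone or equals $u$. Then $y_a\ge y_{\hat a}/4$. For a fixed $v$ there are at most $L+2$ possibilities for $\hat a$. The capacity constraints now give
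$$\mathrm E[Z^2]\le\sum_v\psi_v\sum_{\hat a}\frac4{y_{\hat a}}\sum_{v'\preceq\hat a}\psi_{v'}\le4(L+2)\Psi .$$
So a good stopping node is selected with probability at least $\mathrm E[Z]^2/\mathrm E[Z^2]\ge\Psi/(4(L+2))$. This event does not depend on the choices made inside the subtrees of stopping nodes. Given the event, $\Sigma$ therefore meets $W$ with probability at least $1/4$. Now apply Claim 2. ∎

**Claim 8** *If a stopping node $v$ is not good, then the boxes owned at or below $v$ that split $X$ have total weight at least $\frac34\psi_v$.*

**Proof:** We first show that $v$ owns $J_v$. This is clear if $v$ is a jump. Otherwise the path from $u$ to $v$ contains milestones $a_0,\dots,a_L=v$ strictly below $u$, and it contains no jump and no good node strictly below $u$. A milestone of index $i$ has $y$-value at most $4^{-i}$, so $a_0$ has index at most $1+\log_4(4g)\le2^L$.

Since flow continues below $v$, there is a vertex $x\in X\cap V_v$. For $1\le i\le L$, the height $p(x)$ lies in the top quarter of $I_{a_{i-1}}$, because $a_{i-1}$ is not good. It also lies in $I_{a_i}$, which is at most a quarter as long. So $a_i$ is high. Thus $v$ is late and owns $J_v$.

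Since $v\prec u$, we have $X\not\subseteq V_v$. So any subset of $V_v$ that meets $X$ also splits it. If $J_v$ meets $X$ we are done, since it has weight $y_v\ge\psi_v$. Otherwise all flat selections from $v$ agree on $X\cap V_v$. Let $\mathcal J$ be the set of jumps $j\prec v$ such that $A_{\mathrm{par}(j)}$ meets $X$. These boxes lie in $V_v$, so it suffices to show $\sum_{j\in\mathcal J}y_j\ge\frac34\psi_v$.

Suppose the flat selections put some $x\in X\cap V_v$ on the $s$-side. Since $v$ is not good, (1) shows that with probability at least $\frac34y_v$, $\Sigma$ contains $v$ and puts $x$ on the $t$-side. By Claim 4, $\Sigma$ then contains a node of $\mathcal J$. A union bound gives $\sum_{j\in\mathcal J}y_j\ge\frac34y_v\ge\frac34\psi_v$.

Suppose instead that they put all of $X\cap V_v$ on the $t$-side. By Claim 4, every flow path from $v$ to $W$ passes through $\mathcal J$. The capacity constraints give $\sum_{j\in\mathcal J}y_j\ge\psi_v$. ∎

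Different stopping nodes have disjoint subtrees, so the weights in Claim 8 add up. This completes the proof of Lemma 6. ∎

There are at most $2g$ pairs $(X,u)$, and $z_{X,u}\le y_u$. So the pairs with $y_u<1/(4g)$ contribute at most $1/2\le q/2$ to $\sum z_{X,u}$. Two anchors of the same set have disjoint subtrees and are never selected together. Summing Lemma 6 therefore gives
$$q/2\le32(L+2)\,\mathrm E[f(\Sigma)]+\tfrac43\sum_B\mathrm{weight}(B)f(B).$$
Let $\tau$ be the least ratio of a recorded set. Step 3 and (2) bound the right side by $(32(L+2)+64)C/\tau$. For the correct guesses we get $\tau\le64(L+4)\,c(\delta S^*)/f(S^*)$.

**Theorem 9** *Sparsest Steiner cut with at most $g$ unit-demand sets has a deterministic polynomial-time $O(\log\log g)$ approximation algorithm on series-parallel graphs.*

## 3 Requirement cut

We split the graph greedily, as Saran and Vazirani [14] do for $k$-cut. Nagarajan and Ravi [12] used Steiner cuts of least ratio in this way. The analysis below loses nothing that depends on the requirements.

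Maintain a partition of $V$, initially $\{V\}$. Group $i$ is *unsatisfied* if it meets fewer than $r_i$ parts. For each part $Q$, approximate the sparsest Steiner cut in $G[Q]$ for the sets $X_i\cap Q$ of the unsatisfied groups. Apply the cut of least ratio among those found, and repeat. After at most $n-1$ steps all groups are satisfied, and we output the edges between parts.

**Lemma 10** *With an $\alpha$-approximate subroutine, the output costs at most $2\alpha H_g\cdot\mathrm{OPT}$, where $H_g=\sum_{j\le g}1/j$.*

**Proof:** Let $P$ range over the components left by an optimal solution. Sort the numbers $c(\delta P)/j$, for all $P$ and $1\le j\le g$, as $\tau_1\ge\tau_2\ge\cdots$. Their sum is at most $2H_g\mathrm{OPT}$.

Consider one step. Let $\tau$ be the optimal ratio over all parts. Let $\Delta$ be the total deficit, that is, the sum over unsatisfied groups of $r_i$ minus the number of parts that $X_i$ meets. Let $n_P$ be the number of unsatisfied groups $i$ such that $P$ splits some $X_i\cap Q$. Adding up the cuts that $P$ induces in the graphs $G[Q]$ gives $c(\delta P)\ge\tau n_P$.

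At least $r_i$ components meet $X_i$. Each of these that splits no $X_i\cap Q$ contains a whole nonempty set $X_i\cap Q$, and different components contain different such sets. Hence $\sum_Pn_P\ge\Delta$. So at least $\Delta$ of the sorted numbers are at least $\tau$, which means $\tau\le\tau_\Delta$.

If the step splits $m$ sets, it lowers $\Delta$ by $m$ and costs at most $\alpha m\tau_\Delta\le\alpha(\tau_{\Delta-m+1}+\dots+\tau_\Delta)$. Different steps use disjoint ranges of indices. ∎

Induced subgraphs of series-parallel graphs are series-parallel, so Theorem 9 applies in every step.

**Theorem 11** *Requirement cut with $g$ groups and arbitrary requirements has a deterministic polynomial-time $O(\log g\cdot\log\log g)$ approximation algorithm on series-parallel graphs.*

## 4 Hardness of approximation

We use two known polynomial-time reductions from 3SAT. Below, $\varepsilon,\gamma_0\in(0,1)$ are absolute constants.

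**(A)** A formula is mapped to a list of triples of distinct Boolean variables. If the formula is satisfiable, some assignment makes exactly one variable of each triple true. Otherwise every assignment fails to do so on at least an $\varepsilon$ fraction of the triples. This is the PCP theorem [1] followed by Schaefer's constant-size gadget [15] for each clause.

**(B)** A formula of length $M$ is mapped to a set cover instance and an integer $\kappa$. If the formula is satisfiable, there is a cover with $\kappa$ sets. Otherwise every cover has more than $\gamma_0\kappa\log M$ sets [13, 3].

We build a gadget with gap $\Omega(h)$ from (A), for a parameter $h\ge2$, and then combine it with (B).

**Random ternary trees.** Let $3\mu(v)$ be the probability that a random triple contains variable $v$. For a word $u$ over the variables, let $\mu(u)$ be the product of $\mu$ over its letters. A *probe* is a random set of words. It contains the empty word, and each of its words $u$ of length less than $h$ draws an independent random triple $\{v_1,v_2,v_3\}$ and adds $uv_1,uv_2,uv_3$. A word $u$ of length $j\le h$ belongs to the probe with probability $3^j\mu(u)$.

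**Lemma 12** *Suppose the formula is unsatisfiable. Let $T$ be a prefix-closed set of words, and put $m_j=3^j\sum_{u\in T,|u|=j}\mu(u)$. The probability that the probe contains a word of $T$ of length $h$ is at most $C_1h^{-2}\sum_{j=0}^{h-1}m_j$, for an absolute constant $C_1$.*

**Proof:** Let $q(u)$ be the probability that the process started at $u$ reaches a word of $T$ of length $h$. It is zero outside $T$, and we may assume $q(\emptyset)>0$. Put $\theta(x)=5x+x^2$. We first show that for $|u|<h$,
$$3\sum_v\mu(v)\,\theta(q(uv))\ge\theta(q(u))+\tfrac\varepsilon8\,q(u)^2.\tag{3}$$
For a random triple write $q_i=q(uv_i)$, $Y=q_1+q_2+q_3$, $P=q_1q_2+q_1q_3+q_2q_3$ and $\bar Y=\mathrm E[Y]$. Then
$$q(u)=\mathrm E[Y-P+q_1q_2q_3]\le\bar Y-\tfrac23\mathrm E[P].$$
The left side of (3) is therefore
$$5\bar Y+\mathrm E[Y^2]-2\mathrm E[P]\ \ge\ \theta(q(u))+\mathrm E[(Y-\bar Y)^2+P].$$
Set variable $v$ to true if $q(uv)>\bar Y/2$. A triple with at least two true variables has $P\ge\bar Y^2/4$. A triple with none has $Y^2-2P=\sum q_i^2\le Y\bar Y/2$, and hence
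$$(Y-\bar Y)^2+P\ge\tfrac32Y^2-\tfrac94Y\bar Y+\bar Y^2\ge\tfrac5{32}\bar Y^2 .$$
At least an $\varepsilon$ fraction of the triples are of these two kinds, and $\bar Y\ge q(u)$. This proves (3).

Let $\Theta_j=3^j\sum_{|u|=j}\mu(u)\theta(q(u))$. Since $\theta(x)\le6x$ on $[0,1]$, we have $\Theta_j\le6m_j$. Summing (3) and using Cauchy–Schwarz gives $\Theta_{j+1}\ge\Theta_j(1+\eta\Theta_j/m_j)$, where $\eta=\varepsilon/288$. As $1/(1+x)\le1-x/2$ on $[0,1]$, it follows that $1/\Theta_j-1/\Theta_{j+1}\ge\eta/(2m_j)$. Hence
$$\frac1{q(\emptyset)}\ge\frac1{\Theta_0}\ge\frac\eta2\sum_{j<h}\frac1{m_j}\ge\frac{\eta h^2}{2\sum_{j<h}m_j}.\qquad∎$$

**The graph $D$.** Put $K=9^h$ and $d=hK$. The two-terminal network $D$ is built from *blocks* $(\pi,\sigma)$, where $\pi$ is a word over the variables and $\sigma$ is a binary word of the same length, at most $d$. The whole of $D$ is $(\emptyset,\emptyset)$. A block with $|\pi|=d$ is an edge of cost $\mu(\pi)$. Any other block is the parallel composition, over all variables $v$, of $(\pi v,\sigma0)$ followed in series by $(\pi v,\sigma1)$.

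The *penalty* of a binary word $\omega$ of length $h$ is
$$\mathrm{pen}(\omega)=\sum_{j=0}^{h-1}3^j\,\mathbf 1[\omega\text{ begins with }1^j]\le3^h .$$
A word $\sigma$ of length $ih$ consists of $i$ consecutive *windows* of length $h$, and its penalty is the sum of theirs. We call $\sigma$, and any block $(\pi,\sigma)$, *admissible* if $0\le i<K$ and the penalty is at most $2hK$. The word $0^{ih}$ is admissible for all $i<K$.

Given a probe, the *test* at an admissible block $(\pi,\sigma)$ is the set of $s$-poles of the blocks $(\pi u,\sigma1^h)$, where $u$ ranges over the probe's words of length $h$. It has $3^h$ vertices.

**Lemma 13** *Suppose the formula is unsatisfiable. For every vertex set $S$ of $D$,*
$$\frac1K\sum_{(\pi,\sigma)\text{ admissible}}\mu(\pi)\Pr[S\text{ splits the test at }(\pi,\sigma)]\le\frac{3C_1+1}h\,c(\delta S).$$

**Proof:** Call a block *active* if $S$ separates its poles. Call it *initial* if it is active and has no active parent. An active block that is not an edge has exactly one active child for each variable. So the active blocks form trees rooted at the initial blocks. The leaves of the tree rooted at $(\pi_0,\sigma_0)$ have total cost $\mu(\pi_0)$. Thus $c(\delta S)$ is the sum of $\mu(\pi_0)$ over the initial blocks.

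Suppose the test at $B=(\pi,\sigma)$ is split. The blocks $(\pi u,\sigma1^h)$ share their $t$-pole, so one of them is active for some $u$ in the probe. Consider the chain of blocks from $B$ to it. Either the chain contains an initial block other than $B$, or all its blocks are active. We bound the two cases separately.

An initial block $(\pi u',\sigma1^j)$ with $1\le j\le h$ determines $B$, and $u'$ lies in the probe with probability at most $3^h\mu(u')$. So the first case contributes at most $(3^h/K)\,c(\delta S)\le c(\delta S)/h$.

For the second case, let $B$ be active. Let $T_B$ consist of the words $u$ with $|u|\le h$ such that $(\pi u',\sigma1^{|u'|})$ is active for every prefix $u'$ of $u$. By Lemma 12, this case has probability at most $C_1h^{-2}\sum_{j<h}m_j(T_B)$.

Now walk down the tree of an initial block $(\pi_0,\sigma_0)$, choosing each next variable according to $\mu$. The walk visits a block $B=(\pi,\sigma)$ of this tree with probability $\mu(\pi)/\mu(\pi_0)$. Given this, the next window begins with $1^j$ exactly when the next $j$ variables form a word of $T_B$. So the expected penalty of that window is $\sum_{j<h}m_j(T_B)$. On any walk, the windows that directly follow admissible prefixes have total penalty at most $2hK+3^h\le3hK$. Summing over the admissible blocks $B$ of the tree gives
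$$\sum_B\mu(\pi)\sum_{j<h}m_j(T_B)\le3hK\,\mu(\pi_0).$$
Thus the second case contributes at most $(3C_1/h)\,c(\delta S)$. ∎

**The gadget.** Let $\Gamma$ consist of $2^d$ disjoint copies of $D$, indexed by $\{0,1\}^d$, with all costs divided by $2^d$. A random *bundle* of tests is drawn as follows. Choose $i\in\{0,\dots,K-1\}$ and $b\in\{0,1\}^d$ uniformly. Choose a word $\pi$ of length $ih$ with probability $\mu(\pi)$, and choose a probe. For each admissible $\sigma$ of length $ih$, include the test at $(\pi,\sigma)$ in the copy $b\oplus(\sigma0^{d-ih})$.

The tests of a bundle lie in different copies. An edge set *breaks* the bundle if its deletion leaves some test in at least two components.

**Lemma 14** *If the formula is satisfiable, an edge set of cost at most 3 breaks every bundle. Otherwise every edge set $F$ breaks a random bundle with probability at most $C_2\,c(F)/h$, where $C_2=6C_1+2$.*

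**Proof:** Suppose the formula is unsatisfiable. In each copy of $D$, apply Lemma 13 to every component left by $F$. Each edge of $F$ is counted at most twice. The bound follows from a union bound over $\sigma$, since each test lies in a uniformly random copy.

Now let $\xi$ be an assignment with exactly one true variable in each triple, and apply it to words letter by letter. For an admissible block $B=(\pi,\sigma)$, let $F_B$ consist of the edges $(\pi\pi',\sigma\,\xi(\pi'))$ with $|\pi\pi'|=d$. These are the leaves of a selection from $B$ of cost $\mu(\pi)$. The test vertex of a word $u$ is on the $s$-side exactly when $\xi(u)=1^h$. Every probe has exactly one such word. So this selection has exactly one vertex of every test at $B$ on its $s$-side.

In every copy, delete $F_{(\emptyset,\emptyset)}$. Its selection contains all blocks $(\pi,\xi(\pi))$. So it breaks every bundle for which $\xi(\pi)$ is admissible.

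Next consider each $\pi$ of length $ih$, with $i<K$, for which $\xi(\pi)$ is not admissible. Let $B=(\pi,0^{ih})$. In every copy, delete $F_B$ and all edges of $B$ at its $s$-pole. Over all copies this costs at most $2\mu(\pi)$. It disconnects the $s$-side of $F_B$, without the pole, from the rest of the graph. So it breaks all bundles with this $\pi$.

It remains to bound the cost. The true variables have total measure $1/3$. For random $\pi$, the penalties of the windows of $\xi(\pi)$ are therefore independent, lie in $[0,3^h]$, and have mean $h$. By Hoeffding's inequality, $\xi(\pi)$ is inadmissible with probability at most
$$\exp\big(-2(hK)^2/(K9^h)\big)=e^{-2h^2}\le1/K .$$
Summing over the $K$ values of $i$, the total cost is at most $1+2=3$. ∎

**The requirement cut instance.** Let the formula have length $N$, and put $M=N^d$. Then $\Gamma$ has size $M^{O(1)}$, with an exponent independent of $h$. Pad the formula to length $M$ and apply (B), obtaining a set system on a universe $\mathcal U$. Take a copy $\Gamma_U$ of the gadget for each set $U$. Join all copies of $D$ in series by edges of cost zero, which we may assume every solution deletes. The resulting graph $(V,E)$ is series-parallel.

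We draw $g=2|\mathcal U|(|E|+2)$ independent groups. To draw one, choose a uniform element $e\in\mathcal U$, and an independent bundle in $\Gamma_U$ for each $U\ni e$. The group is the union of all their tests, and its requirement is the number of these tests plus one. The requirement is met exactly when one of the bundles is broken.

If the formula is satisfiable, apply Lemma 14 in the gadgets of a cover. This gives a feasible solution of cost at most $3\kappa$.

Suppose it is unsatisfiable, and put $\kappa'=\gamma_0\kappa\log M$. Fix $F$ with $c(F)\le h\kappa'/(2C_2)$. Let $b_U$ be the probability that $F$ breaks a random bundle of $\Gamma_U$. By Lemma 14, $\sum_Ub_U\le\kappa'/2$. Pick each set $U$ independently with probability $b_U$. With probability at least $1/2$ we pick at most $\kappa'$ sets, and then they are not a cover. Hence
$$\sum_{e\in\mathcal U}\ \prod_{U\ni e}(1-b_U)\ge\tfrac12 .$$
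So $F$ violates a random group with probability at least $1/(2|\mathcal U|)$, and it is feasible with probability at most $\exp(-|E|-2)$. By a union bound over all edge sets, the optimum exceeds $h\kappa'/(2C_2)$ with probability at least $6/7$.

The gap is thus $\Omega(h\log M)$, while $n$, $g$ and the running time are $M^{O(1)}$. For $h=\lceil\log\log N\rceil$ we have $\log M=\mathrm{polylog}\,N$ and $\log\log M=O(h)$. For any constant $h$, the reduction runs in polynomial time. This proves the following.

**Theorem 15** *There is a constant $\gamma>0$ such that requirement cut on series-parallel graphs has no polynomial-time algorithm with ratio $\gamma\log g\cdot\log\log g$ for large $g$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$. It has no polynomial-time $O(\log g)$ approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Both statements also hold with $n$ in place of $g$.*

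By Lemma 10, under the first assumption Theorem 9 is also optimal up to a constant factor. Under the second, sparsest Steiner cut has no constant-factor approximation on series-parallel graphs.

## 5 The role of the requirements

The reduction uses large requirements to ask that at least one of many tests be split. The following short argument shows that requirements equal to two would not suffice.

**Proposition 16** *Steiner multicut has a polynomial-time $O(\log g)$ approximation on series-parallel graphs.*

**Proof:** We find edges of cost $O(\mathrm{OPT})$ whose deletion leaves at most $2g/3$ whole groups in any component. Recursing on the components proves the proposition, since their optima sum to at most $\mathrm{OPT}$.

Assume $G$ is a 2-tree, and choose one representative vertex for each group. There is an edge $st$ such that each component of $G-\{s,t\}$ holds at most $2g/3$ representatives. This is trivial for $n=2$. Otherwise take a triangle whose removal leaves components with at most $g/2$ representatives each. Each component is adjacent to at most two vertices of the triangle. So some edge $st$ of the triangle accounts for $g/3$ representatives, through its ends and the components attached only to them. This edge has the required property. Decompose $G$ with poles $s,t$.

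We claim that any $S\subseteq V\setminus\{s,t\}$ is covered by boxes of total cost at most $18c(\delta S)$. Decomposing $\delta S$ into bonds, we may assume that $\delta S$ is a bond. The lowest node $a$ with $S\subseteq V_a$ is then a series node whose middle vertex is in $S$. Claim 1 gives selections from $a^-$ and $a^+$ whose leaves form $\delta S$. By Claim 4, $S$ is covered by $A_a$ and the boxes $A_{\mathrm{par}(j)}$ of selected jumps $j$ strictly below $a^-$ or $a^+$. The first costs at most $2c(\delta S)$. By Claim 3, the others cost at most $16c(\delta S)$.

Let $P_s,P_t$ be the components containing $s,t$ in an optimal solution. If they differ, let $Q$ be the side containing $s$ of a minimum $s$–$t$ cut. Otherwise let $Q=V$. The algorithm tries both choices. The correct one has $c(\delta Q)\le\mathrm{OPT}$. The set
$$S=V\setminus\big((P_s\cap Q)\cup(P_t\setminus Q)\big)$$
avoids $s,t$, has $c(\delta S)\le2\,\mathrm{OPT}$, and meets every group not split by $Q$. So boxes of total cost $O(\mathrm{OPT})$ meet all these groups.

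Guess the largest cost among these boxes and discard all costlier boxes. Greedily pick a box of least cost per newly met group, until at most $g/2$ groups are neither met nor split by $Q$. Each pick costs $O(\mathrm{OPT}/g)$ per newly met group, so the total is $O(\mathrm{OPT})$. Delete $\delta Q$ and the boundaries of the picked boxes. A component inside a picked box avoids $s,t$, so it contains at most $2g/3$ whole groups. Any other component contains at most $g/2$. ∎

Theorem 15 also applies to planar graphs and to every treewidth bound of at least two. We do not know whether the upper bound of Theorem 11 extends to planar graphs or to treewidth three.
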